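# Nearly Singular Covariance Estimation with Global and Sparse Local Factors via Iterated Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract:** A large covariance matrix is often modeled as $L+S$, with $L$ of low rank, $S$ sparse, and both positive semi-definite. We study the case where $S$ may be nearly singular. There are $n$ Gaussian observations in dimension $p$, the rank of $L$ is at most $r$, and $S$ is a sum of matrices $bb^T$ whose vectors $b$ have unknown supports of size at most $s$. This includes every positive definite $S$ whose unknown graph has treewidth less than $s$. Let $\kappa$ be a known number with $\mathrm{diag}(L+S)\preceq\kappa S$. For fixed $r$ and $sn\le p^2/4$, we construct an estimator whose Stein loss per variable is $O(\sqrt{s/n}\,\log^2(np\kappa))$ with high probability, whenever this quantity is small. No incoherence, pervasiveness or minimum signal condition is needed. The estimator has the same structure as its target and is computed from $O(\log(np\kappa))$ convex programs of size $p^{O(s)}$. For $s,\kappa\ge2$, the rate is minimax optimal over this class up to the logarithmic factor. In contrast, on a tridiagonal example, every estimator that uses only the sample covariances in the true support needs order $\kappa^2$ observations.

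**Keywords:** high-dimensional covariance matrix; factor model; factor width; condition number; Stein loss

**MSC:** 62H12; 62C20; 90C22

## 1. Introduction

Covariance estimation with many more variables than observations requires structure. A standard source of structure is the factor model $Y_i=Bf_i+u_i$, $i=1,\dots,n$, in which a few unobserved factors act on all variables and the errors $u_i$ are only locally dependent. It leads to
$$\Sigma=L+S,\qquad L\succeq0,\quad S\succeq0,\tag{1}$$
with $L$ of low rank and $S$ sparse. Wang, Kong, Wang and Yang [1] fit (1) by least squares with $L_q$-type penalties, keeping both semi-definite constraints. They derive optimality conditions and a convergent algorithm, and they assess statistical accuracy by simulation.

The constraint on $S$ matters most near the boundary of the semi-definite cone, and the first simulation model of [1] lies there. It contains the banded matrix with entries $(1-|u-v|/10)_+$, whose smallest eigenvalue tends to zero as $p$ grows. On this model, the thresholding estimate of $S$ from [2] was never positive semi-definite in 100 replications [1, Table 4].

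Enforcing the constraint does not by itself make the small eigenvalues accurate, and likelihoods and whitening transformations depend on them. We therefore measure the error by the Stein loss
$$\mathcal D(\Sigma,A)=\mathrm{tr}(A^{-1}\Sigma)-\log\det(A^{-1}\Sigma)-p,$$
which is twice the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,A)$. We ask whether $\mathcal D/p$ can be made small when $p\gg n$, the factors are latent, the pattern of $S$ is unknown, and the smallest eigenvalues of $S$ lie far below the entrywise noise level $n^{-1/2}$.

References [3,4] analyzed thresholding of sparse covariance matrices, and Reference [5] imposed positive definiteness on an $L_1$ penalized estimator. Their bounds concern absolute error. Converting them into Stein loss at condition number $\kappa$ calls for at least order $\kappa^2$ observations. Reference [2] allowed latent factors, assuming that they are pervasive and that the eigenvalues of $S$ are bounded away from zero. References [6–8] treated (1) by convex relaxation under identifiability or spikiness conditions. For a known linear structure, Reference [9] showed that the likelihood behaves like a concave function once $n$ is about $14p$.

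Closest in spirit is Reference [10], which assumed that the *inverse* covariance matrix has non-positive off-diagonal entries. It obtained the rate $\sqrt{\log p/n}$ in symmetrized Stein loss, multiplied by the reciprocal of one minus the largest correlation. It also suggested placing the sign constraint on the covariance matrix itself, and noted that the likelihood problem is then non-convex. That class is contained in the case $r=0$, $s=2$ below. Reference [11] removed condition number assumptions from graph recovery for certain sparse inverse covariance matrices. We know of no earlier efficient estimator for (1) with an unknown pattern whose sample size is polylogarithmic in both $p$ and $\kappa$.

We assume Gaussian data, and errors generated by any number of *local factors*, each acting on at most $s$ unknown variables. Our contributions are the following.

- We give an estimator whose Stein loss per variable, for fixed $r$ and $sn\le p^2/4$, is at most of order $\sqrt{s/n}\,\log^2(np\kappa)$ whenever this is small. It solves logarithmically many convex programs, of polynomial size when $s$ is fixed. Theorem 1 also allows $r$ to grow.
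- We show that the rate $\sqrt{s/n}$ cannot be improved over the class, and that a dependence on $\log\kappa$ is unavoidable when $p\gg n$ (Theorem 2).
- We show that the $\kappa^2$ requirement is real for every estimator that uses only the sample covariances in the true support (Theorem 3). The improvement in $\kappa$ over such estimators is therefore exponential.

Section 2 fixes the notation. Section 3 states the upper bound and Section 4 the lower bounds. Section 5 constructs the estimator. Section 6 discusses the results, and Section 7 contains the proofs.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $|\cdot|$ for the Euclidean norm. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. For symmetric $H$, $H_+$ is its positive part and $\mathrm{diag}(H)$ is its diagonal part. Projections are orthogonal. The letters $c,C$ denote positive universal constants that may change from line to line.

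The observations $Y_1,\dots,Y_n$ are independent $N(0,\Sigma)$ vectors. The sample covariance of $x_1,\dots,x_m$ is $m^{-1}\sum_ix_ix_i^T$.

**Definition 1.** Let $\mathcal W_s$ be the convex cone generated by the matrices $bb^T$, where $b\in\mathbb R^p$ has at most $s$ non-zero entries. Put
$$\Theta(r,s,\kappa)=\{(L,S):\ L\succeq0,\ \mathrm{rank}(L)\le r,\ S\in\mathcal W_s,\ S\succ0,\ \mathrm{diag}(L+S)\preceq\kappa S\}.$$

The members of $\mathcal W_s$ are the matrices of *factor width* at most $s$ [12]. By the clique decomposition in [13], they include all positive semi-definite matrices whose graph has treewidth less than $s$. Examples are matrices that, in some unknown order, have bandwidth less than $s$ or are block diagonal with blocks of size $s$. The cone $\mathcal W_2$ contains the positive definite matrices that are diagonally dominant or have non-positive off-diagonal entries [12].

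The class $\Theta$ is invariant under rescaling of the variables, so it allows arbitrary heteroscedasticity. All three simulation models of [1] belong to it with $r\le3$, $s\le10$ and $\kappa$ polynomial in $p$.

The loss is invariant under simultaneous congruence of its arguments, and we set $\mathcal D(\Sigma,A)=\infty$ unless $A\succ0$. As the Bregman divergence of $-\log\det$, it satisfies
$$\mathcal D(S,A)=\mathcal D(S,A')+\mathcal D(A',A)+\langle A^{-1}-A'^{-1},S-A'\rangle,\tag{2}$$
$$\frac{\|A-A'\|_F^2}{2b^2}\le\mathcal D(A,A')\le\frac{\|A-A'\|_F^2}{2a^2}\qquad\text{if } 0\prec aI\preceq A,A'\preceq bI.\tag{3}$$
Suppose that $A'$ minimizes $\mathcal D(\cdot,A)$ over a closed convex set containing $S\succ0$. Then the last term of (2) is non-negative, which gives the Pythagorean inequality [14]
$$\mathcal D(S,A')\le\mathcal D(S,A).\tag{4}$$

We use the following standard bounds [15,16]. Let $\Xi$ be an $a\times b$ standard Gaussian matrix, let $K$ be fixed, and let $t>0$. Each of the four inequalities
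$$\sigma_1(\Xi)\le\sqrt b+\sqrt a+t,\qquad\sigma_a(\Xi)\ge\sqrt b-\sqrt a-t\quad(a\le b),\tag{5}$$
$$\|K\Xi\|\le\|K\|_F+(\sqrt b+t)\|K\|,\qquad\|K\Xi\|_F\le(\sqrt b+t)\|K\|_F\tag{6}$$
fails with probability at most $e^{-t^2/2}$.

## 3. Covariance Estimation with Local Factors

Put $\ell=\lceil\log_2(2np\kappa)\rceil$ and
$$\rho=\ell^2\sqrt{\frac sn}+\frac{\ell^2r^3(r+s\ell)}{n}+\frac{\ell r}{p}.$$

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $r\ge0$, $1\le s\le p$ and $\kappa\ge1$ be given, and suppose that $\rho\le c$. Algorithm 2 returns a matrix $\widehat L\succeq0$ of rank at most $r$ and a positive definite $\widehat S\in\mathcal W_s$. For every $(L,S)\in\Theta(r,s,\kappa)$, with probability at least $1-1/(np)$,*
$$\frac1p\,\mathcal D(S,\widehat S)\le C\rho\qquad\text{and}\qquad\frac1p\,\mathcal D(L+S,\widehat L+\widehat S)\le C\rho.$$
*Apart from linear algebra, the algorithm solves $O(\ell)$ semi-definite or determinant maximization programs, each of size $p^{O(s)}$.*

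These programs are convex [17], and we treat them as solved exactly.

If $r$ is fixed, $sn\le p^2/4$ and $\ell^2\sqrt{s/n}\le1$, then the first term of $\rho$ dominates. In particular, for fixed $r$ and $s$, with $\kappa$ polynomial in $p$ and $n\le p$, the estimator is consistent as soon as $n/\log^4p\to\infty$.

The pair $(L,S)$ need not be identifiable. The first bound is still possible because changing the decomposition alters $S$ in only $O(r)$ directions.

## 4. Necessary Sample Sizes

The first result applies to all estimators, whatever their computational cost.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following statements hold for every estimator $\widehat\Sigma$.*

*(i) If $2\le s\le n$, $sn\le p^2/4$ and $\kappa\ge2$, then for some $(0,S)\in\Theta(0,s,\kappa)$,*
$$\mathbb P\big\{\mathcal D(S,\widehat\Sigma)\ge cp\sqrt{s/n}\big\}\ge c.$$

*(ii) If $n\ge2$, $p\ge33n$ and $\kappa\ge n^C$, then for some tridiagonal $S$ with $(0,S)\in\Theta(0,2,\kappa)$,*
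$$\mathbb P\big\{\mathcal D(S,\widehat\Sigma)\ge cp(\log\kappa)/n\big\}\ge c.$$

For the second result, let $\mathcal E$ consist of the diagonal positions and the edges of $\lfloor p/5\rfloor$ disjoint paths, each on five consecutive indices. Let $\widetilde\Sigma$ be the sample covariance of all the data.

**Theorem 3.** *There are universal constants $c,C>0$ such that the following holds when $p\ge5$, $n\ge C$ and $\kappa\ge C\sqrt n$. If $\widehat\Sigma$ is any function of $(\widetilde\Sigma_{uv})_{(u,v)\in\mathcal E}$, then for some $S$ with support $\mathcal E$ and $(0,S)\in\Theta(0,2,\kappa)$,*
$$\mathbb P\big\{\mathcal D(S,\widehat\Sigma)\ge cp\log(\kappa^2/n)\big\}\ge c.$$

Theorem 3 covers the oracle versions of thresholding and of the penalized least-squares estimators in [1,5], which are told that $L=0$ and that the support is $\mathcal E$. It also covers any later correction of their output towards positive definiteness. For $\kappa=p^2$, all of these need at least order $p^4$ observations, whereas Theorem 1 needs only a power of $\log p$.

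## 5. Iterated Whitening

The estimator maintains a matrix $A\succ0$ and multiplies fresh observations by $A^{-1/2}$. It estimates $M=A^{-1/2}SA^{-1/2}$ and uses the result to shrink $A$. Reducing a condition number in logarithmically many rounds is an idea used for private covariance estimation in [18], where $n\ge p$. With $n\ll p$, we cannot estimate $M$ in spectral norm, so some directions will be shrunk by mistake. The main task is to keep these mistakes from growing.

We split the data into $6\ell+8$ batches of size $N=\lfloor n/(6\ell+8)\rfloor$ and set
$$\varepsilon=C_0\sqrt{\frac{s\ell}N},\qquad k=C_1r,\qquad\delta^2=\varepsilon p+\frac{r^3(r+s\ell)p}N+r,\qquad\Delta=C_2\delta.$$
Here $C_0,C_1,C_2$ are large universal integers, chosen in this order. The constant $c$ of Theorem 1 is chosen last. Then $\ell\Delta^2\le Cp\rho$, and we may assume throughout that
$$k\le\Delta^2\le p/2,\qquad k\le N/300,\qquad N\ge Cs\ell.\tag{7}$$
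We call an event *likely* if, given the batches used earlier, it fails with probability at most $e^{-10\ell}$.

A cone $\mathcal C$ is *admissible* if it is generated by $\{ww^T:w\in\mathcal U\}$, where $\mathcal U$ is a known union of at most $p^s$ subspaces of dimension at most $s$. The cone $\mathcal W_s$ is admissible, and so is $K\mathcal CK^T$ for any known $p\times p$ matrix $K$.

We measure the mistakes by the *excess*
$$e(H)=\|(H-2I)_+\|_F=\min\{\|X\|_F:\ H\preceq2I+X\}.$$
The set $\mathcal K(\mathcal C)=\{H\in\mathcal C:e(H)\le\Delta\}$ is convex and compact. Its members satisfy
$$\|H\|_F\le3\sqrt p,\qquad\lambda_j(H)\le2+\Delta/\sqrt j.\tag{8}$$

### 5.1. A Single Round

Whitening destroys sparsity, but it preserves admissibility. The first lemma shows that this suffices for estimation, however correlated the generators become. As in [10], positivity takes the place of a penalty.

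**Lemma 1.** *Let $\mathcal C$ be admissible, and let $M\in\mathcal C$ satisfy $\|M\|_F\le3\sqrt p$. Let $\Gamma\succeq0$ satisfy $\|\Gamma-M\|_F\le\beta\le\sqrt p$, and let $\widetilde\Gamma$ be the sample covariance of at least $N/2$ independent $N(0,\Gamma)$ vectors. It is likely that the system*
$$H\in\mathcal C,\quad\|H\|_F\le3\sqrt p,\quad\|K-H\|_F\le\beta,\quad|w^T(\widetilde\Gamma-K)w|\le\varepsilon\,w^TKw\ \ (w\in\mathcal U)\tag{9}$$
*has a symmetric solution $(H,K)$, and that every solution satisfies $\|H-M\|_F\le2\beta+7\sqrt{\varepsilon p}$.*

The last condition in (9) amounts to two linear matrix inequalities for each subspace.

To remove the latent factors we use a *proxy regression with $j$ factors*. It is a cross-fitted form of the randomized range finder in [16], and it takes three batches of vectors $x\sim N(0,\Omega)$.

1. Let $X$ have as columns the first $N_0=\lfloor N/16\rfloor$ vectors of the first batch.
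2. Let $R$ be the sample covariance of $X^Tx$ over the second batch, and let $O$ contain its $j$ leading orthonormal eigenvectors. The proxies are $\varphi(x)=O^TX^Tx$.
3. Let $X'$ contain the third batch and let $F$ contain its proxies. With $O'=F^T(FF^T)^{-1/2}$, return
$$\widehat V=X'O'/\sqrt N,\qquad\widetilde\Gamma=X'(I-O'O'^T)X'^T/(N-j).$$

With the first two batches held fixed, put $\Gamma=\mathrm{Cov}(x\mid\varphi(x))$.

**Lemma 2.** *Let $\Omega\succ0$ have dimension at least $j$, where $1\le j\le N/300$.*

*(i) The matrix $\Omega-\Gamma$ is positive semi-definite of rank at most $j$, and it is likely that*
$$\|\Gamma\|\le C\lambda_{j+1}(\Omega)+C\Big(N^{-1}\sum_{i>j}\lambda_i(\Omega)^2\Big)^{1/2}.$$

*(ii) Given the first two batches, $\widetilde\Gamma$ has the law of a sample covariance of $N-j$ independent $N(0,\Gamma)$ vectors.*

*(iii) We have $\widehat V=V+Z$, where, given the first two batches, $\sqrt NZ$ has independent $N(0,\Gamma)$ columns. It is likely that $\Omega\preceq4VV^T+\Gamma$.*

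The regression cannot tell a factor from a large eigenvalue of $M$ caused by an earlier mistake, and it removes both. We must locate the latter in order to correct them. The columns of $\widehat V$ do not suffice, since their noise can have squared length of order $p/N$. The next lemma filters this noise with a matrix chosen from the cone itself. It is deterministic and places no bound on $V$. Its optimality argument is modeled on the Kiefer–Wolfowitz theorem [19].

**Lemma 3.** *Let $\mathcal K$ be a compact convex set of positive semi-definite matrices, and let $M\in\mathcal K$ satisfy $\|M\|\le\Lambda$. Let $\widehat V=V+Z$ have $k$ columns. Suppose that $0<\theta,\tau\le\Lambda$ and*
$$M\preceq4VV^T+\theta I,\qquad\|Z^THZ\|\le\tau^2/k\quad(H\in\mathcal K).$$
*Put $\Phi(H)=H(H+(\tau/k)I)^{-1}$, and let $H^*$ solve*
$$\max_{H\in\mathcal K}\ \log\det\big(\Lambda I+\widehat V^T\Phi(H)\widehat V\big).\tag{10}$$
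*If $Q$ projects onto the orthogonal complement of the columns of $\Phi(H^*)\widehat V$, then*
$$\|QMQ\|\le6\theta+66\sqrt{\Lambda\tau}.$$

The map $\Phi$ is operator concave. One Schur complement turns (10) into a determinant maximization program.

**Algorithm 1.** The input is an admissible cone $\mathcal C$ and six fresh batches. If $r=0$, set $Q=I$, let $\widetilde\Gamma$ be the sample covariance of one batch, and go to Step 3.

**Step 1.** Run the proxy regression with $k$ factors. Compute $Q$ as in Lemma 3, with $\mathcal K=\mathcal K(\mathcal C)$, $\Lambda=2\Delta$ and $\tau=C_0\sqrt{k(k+s\ell)p/N}$.

**Step 2.** Run the proxy regression with $r$ factors on the vectors $Qx$, in the range of $Q$, to obtain $\widetilde\Gamma$.

**Step 3.** Solve (9) for the cone $Q\mathcal CQ$ with $\beta=\Delta/128$, and return $(Q,H)$.

**Proposition 1.** *Suppose that the data have covariance $M+L'$, where $0\prec M\in\mathcal K(\mathcal C)$ and $L'\succeq0$ has rank at most $r$. On the intersection of at most ten likely events, Algorithm 1 returns a projection $Q$ and a matrix $H=QHQ\succeq0$ with*
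$$\mathrm{rank}(I-Q)\le\Delta^2,\qquad\|H-QMQ\|_F\le\Delta/32.\tag{11}$$

### 5.2. The Iterated Whitening Method

The small eigenvalues of $M$ are tracked by
$$\Psi_b(M)=\sum_i\log_+\frac1{b\lambda_i(M)},\qquad\log_+=\max(\log,0).$$

**Lemma 4.** *Let $M\succ0$ satisfy $e(M)\le\Delta$, and let a projection $Q$ and $H=QHQ\succeq0$ satisfy (11). Put $G=H+Q/8+4(I-Q)$ and $M'=G^{-1/2}MG^{-1/2}$. Then*
$$e(M')\le\Delta,\qquad\Psi_{b/2}(M')\le\Psi_b(M)+44\Delta^2\quad\text{for all }b\ge8.$$

**Algorithm 2.**

**Step 1.** Let $A_0$ be $2p$ times the diagonal part of the sample covariance of one batch.

**Step 2.** For $t=0,\dots,\ell$, run Algorithm 1 on six fresh batches multiplied by $A_t^{-1/2}$, with the cone $A_t^{-1/2}\mathcal W_sA_t^{-1/2}$. Call the output $(Q_t,H_t)$. If $t<\ell$, set
$$A_{t+1}=A_t^{1/2}\big(H_t+Q_t/8+4(I-Q_t)\big)A_t^{1/2}.$$

**Step 3.** Clip the eigenvalues of $H_\ell$ to $[1/4,2]$, obtaining $\overline H$. Put $\widehat A=A_\ell^{1/2}\overline HA_\ell^{1/2}$, and let $\widehat S$ minimize $\mathcal D(\cdot,\widehat A)$ over the positive definite members of $\mathcal W_s$.

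**Step 4.** Let $X$ contain the last batch multiplied by $\widehat S^{-1/2}$, and let $X_r$ be its rank-$r$ truncated singular value decomposition. Set $\widehat L=\widehat S^{1/2}X_rX_r^T\widehat S^{1/2}/N$.

If some program is infeasible, the algorithm returns $(\widehat L,\widehat S)=(0,I)$.

## 6. Discussion and Conclusions

For Gaussian data with few global factors and local factors of bounded size, near-singularity costs only logarithmic factors, even when the loadings and the pattern are unknown. Both constraints emphasized in [1] take part in the proof. Positivity of the local terms gives Lemma 1, and positivity of $L$ gives the domination of $M$ required in Lemma 3.

The results have several limits. The loss averages over directions and does not give spectral norm consistency. The rate is shown to be nearly optimal for the whole cone $\mathcal W_s$, and smaller classes such as banded matrices may admit faster rates. The programs grow exponentially with $s$, and we make no claim about practical running time. Sparse matrices of large factor width, heavy-tailed data, and the best dependence on $r$ and $\log\kappa$ are not settled here.

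## 7. Proof

**Proof of Lemma 1.** The image of each subspace of $\mathcal U$ under $\Gamma^{1/2}$ has dimension at most $s$. Apply (5) to each image with $t=C\sqrt{s\ell}$, and take a union bound over the at most $p^s$ subspaces. It is then likely that
$$|w^T(\widetilde\Gamma-\Gamma)w|\le\varepsilon\,w^T\Gamma w\qquad(w\in\mathcal U).$$
On this event $(M,\Gamma)$ solves (9).

Any solution $(H,K)$ satisfies $|w^T(K-\Gamma)w|\le\varepsilon\,w^T(K+\Gamma)w$ on $\mathcal U$. Both $H$ and $M$ are sums of matrices $ww^T$ with $w\in\mathcal U$, so
$$\langle H-M,K-\Gamma\rangle\le\varepsilon\langle H+M,K+\Gamma\rangle\le\varepsilon\cdot6\sqrt p\cdot8\sqrt p.$$
Since $\|(H-M)-(K-\Gamma)\|_F\le2\beta$, we get
$$\|H-M\|_F^2\le48\varepsilon p+2\beta\|H-M\|_F,$$
which gives the claim. $\square$

**Proof of Lemma 2.** (i) Write $X=\Omega^{1/2}\Xi$ with $\Xi$ standard Gaussian. Split $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ carries the $j$ largest eigenvalues. Let $\Pi$ project onto the columns of $\Omega\Xi O$, which are almost surely independent. Gaussian conditioning gives
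$$\Gamma=\Omega^{1/2}(I-\Pi)\Omega^{1/2}.$$
This proves the assertion about $\Omega-\Gamma$. It also gives $\|\Gamma\|=\|(I-\Pi)\Omega(I-\Pi)\|\le\|(I-\Pi)\Omega\|$.

The vector $X^Tx$ has covariance $\Xi^T\Omega^2\Xi$ and dimension at most $N/16$. By (5), it is likely that $R$ lies between $1/4$ and $4$ times this covariance. Then
$$\|(I-\Pi)\Omega\Xi\|\le\|\Omega\Xi(I-OO^T)\|\le2\lambda_{j+1}(R)^{1/2}\le4\sigma_{j+1}(\Omega\Xi)\le4\|\Omega_2\Xi\|.$$
Hence $\|(I-\Pi)\Omega_1\Xi\|\le5\|\Omega_2\Xi\|$.

The coordinates of $\Xi$ in the range of $\Omega_1$ form a $j\times N_0$ Gaussian matrix. By (5), it is likely that its smallest singular value is at least $\sqrt{N_0}/2$. Therefore
$$\|\Gamma\|\le\|\Omega_2\|+10\|\Omega_2\Xi\|/\sqrt{N_0},$$
and (6) finishes the proof of (i). By (7), the constants in the deviation bounds can be chosen so that the three events used here are jointly likely.

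(ii) and (iii). Write $x=K\varphi(x)+\zeta$, where $\zeta\sim N(0,\Gamma)$ is independent of $\varphi(x)$. Then $X'=KF+E$ with $E$ independent of $F$. Thus
$$X'(I-O'O'^T)=E(I-O'O'^T),\qquad\widehat V=K(FF^T/N)^{1/2}+EO'/\sqrt N.$$
Call the last two terms $V$ and $Z$. The distributional statements follow from the rotation invariance of $E$. By (5), it is likely that $FF^T/N\succeq\mathrm{Cov}(\varphi)/4$, and then
$$\Omega=K\,\mathrm{Cov}(\varphi)K^T+\Gamma\preceq4VV^T+\Gamma.\qquad\square$$

**Proof of Lemma 3.** Put $\nu=\tau/k$, $\Phi=\Phi(H^*)$, $R=I-\Phi=\nu(H^*+\nu I)^{-1}$ and $W=\Lambda I+\widehat V^T\Phi\widehat V$. Note that
$$0\preceq\Phi\preceq I,\qquad\Phi\preceq H^*/\nu,\qquad RH^*R=\nu\Phi R\preceq\nu\Phi.$$
The derivative of $\Phi(\cdot)$ at $H^*$ in the direction $M-H^*$ is $\nu^{-1}R(M-H^*)R$. Optimality in (10) therefore gives
$$\mathrm{tr}(W^{-1}\widehat V^TRMR\widehat V)\le\mathrm{tr}(W^{-1}\widehat V^TRH^*R\widehat V)\le\nu\,\mathrm{tr}(W^{-1}\widehat V^T\Phi\widehat V)\le\nu k=\tau.\tag{12}$$

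Let $v=M^{1/2}y$ with $|y|=1$. Then $|v|^2\le\Lambda$ and $vv^T\preceq M\preceq4VV^T+\theta I$. So $v$ lies in the image of the unit ball under $[\,2V\ \ \sqrt\theta I\,]$, that is,
$$v=Va+\xi,\qquad|a|\le2,\quad|\xi|^2\le\theta.$$
With $z=Za$ we have $\widehat Va=v-\xi+z$. The hypothesis on $Z$, applied to $H^*$ and to $M$, gives
$$z^T\Phi z\le4\tau,\qquad|v^Tz|\le(z^TMz)^{1/2}\le2\tau.$$
It follows that
$$a^TWa\le4\Lambda+(\sqrt\Lambda+\sqrt\theta+2\sqrt\tau)^2\le20\Lambda,$$
and so $aa^T\preceq20\Lambda W^{-1}$. By (12),
$$(v^TR\widehat Va)^2\le a^T\widehat V^TRMR\widehat Va\le20\Lambda\tau.$$
Since also $|v^T\Phi z|\le2\sqrt{\Lambda\tau}$, we obtain
$$v^TRv=v^TR\widehat Va+v^TR\xi-v^Tz+v^T\Phi z\le9\sqrt{\Lambda\tau}+(\theta\,v^TRv)^{1/2}.$$
Hence $v^TRv\le\theta+18\sqrt{\Lambda\tau}$.

Finally, $v-\Phi\widehat Va=Rv+\Phi\xi-\Phi z$ and $Q\Phi\widehat V=0$. Thus
$$|Qv|^2\le3(v^TRv+\theta+4\tau)\le6\theta+66\sqrt{\Lambda\tau}.$$
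The supremum of the left side over $y$ is $\|QMQ\|$. $\square$

**Proof of Proposition 1.** We take $C_2\ge448$, so that Lemma 1 with $\beta=\Delta/128$ gives an error of at most $\Delta/32$. This settles the case $r=0$.

Let $r\ge1$. In this proof, $C$ may depend on $C_0$ but not on $C_1$ or $C_2$. Put
$$\Omega=M+L',\qquad\theta=C_0\big(1+\Delta/\sqrt k+\sqrt{p/N}\big),\qquad\eta=C_1^{-1/2}+(C_1/C_2)^{1/2}.$$
The definition of $\delta$ gives $\sqrt r\le\delta$, $\sqrt{rp/N}\le\delta$ and $r\tau\le C_0C_1\delta$. Hence
$$\sqrt r\,\big(\theta+\sqrt{\Delta\tau}\big)\le C\eta\Delta.\tag{13}$$
Choosing $C_1$ and then $C_2$ makes $\eta$ as small as we wish. In particular, we may assume $\sqrt r\,\theta\le\Delta$ and $\tau\le\Delta$. By (8), $\|M\|\le2\Delta$.

Weyl's inequality gives $\lambda_{r+i}(\Omega)\le\lambda_i(M)$. By (8) and Lemma 2, it is likely that the first regression has $\|\Gamma\|\le\theta$, and that
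$$M\preceq\Omega\preceq4VV^T+\theta I.$$
Since $\Gamma\preceq\Omega$, we also have $\|\Gamma\|_F\le\sqrt r\,\theta+\|M\|_F\le4\sqrt p$.

By (5) and a union bound over the subspaces, it is likely that
$$|Z^Tw|^2\le C'(k+s\ell)N^{-1}w^T\Gamma w\qquad(w\in\mathcal U),$$
where $C'$ is a numerical constant. Summing over the generators of $H\in\mathcal K(\mathcal C)$ gives
$$\|Z^THZ\|\le\mathrm{tr}(Z^THZ)\le\frac{C'(k+s\ell)}N\langle H,\Gamma\rangle\le\frac{12C'(k+s\ell)p}N\le\frac{\tau^2}k.$$
Lemma 3 and (13) now give $\sqrt r\,\|QMQ\|\le C\eta\Delta$. Moreover $\mathrm{rank}(I-Q)\le k\le\Delta^2$.

Let $\Gamma'$ be the conditional covariance in the second regression. Applying Lemma 2(i) and Weyl's inequality to $Q\Omega Q$, it is likely that
$$\|\Gamma'\|\le C\big(\|QMQ\|+\sqrt{p/N}\big).$$
The matrix $\Gamma'-QMQ=QL'Q-(Q\Omega Q-\Gamma')$ has rank at most $2r$. Hence
$$\|\Gamma'-QMQ\|_F\le\sqrt{2r}\,\big(\|\Gamma'\|+\|QMQ\|\big)\le C\eta\Delta\le\Delta/128.$$
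By Lemma 2(ii), Lemma 1 applies to $QMQ\in Q\mathcal CQ$, and (11) follows. $\square$

**Proof of Lemma 4.** Put $P=I-Q$ and $E=QMQ-H$. Since $M\succeq0$,
$$M\preceq2QMQ+2PMP\preceq2G+2E+2P(M-2I)_+P.$$
We have $G\succeq I/8$ and $GP=4P$. Therefore
$$M'\preceq2I+2G^{-1/2}EG^{-1/2}+\tfrac12P(M-2I)_+P,$$
and $e(M')\le16\|E\|_F+\Delta/2\le\Delta$.

For the second claim, use $QMQ\preceq2M+2PMP$ and $-E\preceq I/8+2E^2$. These give $G\preceq G_0+J$, where
$$G_0=2M+I/4,\qquad J=2E^2+2PMP+4P\succeq0.$$
As $\mathrm{tr}(PM)\le2\,\mathrm{rank}(P)+\Delta\sqrt{\mathrm{rank}(P)}\le3\Delta^2$, we have $\mathrm{tr}(J)\le11\Delta^2$.

Put $y_i=1/\lambda_i(M)$. The eigenvalues of $M^{-1/2}G_0M^{-1/2}$ are $2+y_i/4\le\max(y_i,b)/2$. Hence
$$\sum_i\log_+\frac{2+y_i/4}{b/2}\le\Psi_b(M).$$
Replacing $G_0$ by $G_0+J$ does not decrease any of the ordered eigenvalues. It raises the sum of their logarithms by
$$\log\det(I+G_0^{-1}J)\le4\,\mathrm{tr}(J)\le44\Delta^2.$$
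The numbers $1/\lambda_i(M')$ are the eigenvalues of $M^{-1/2}GM^{-1/2}\preceq M^{-1/2}(G_0+J)M^{-1/2}$, so the claim follows. $\square$

**Proof of Theorem 1.** We use at most $50\ell$ likely events. They hold together with probability at least $1-50\ell e^{-10\ell}\ge1-1/(np)$, and we work on their intersection. Put $M_t=A_t^{-1/2}SA_t^{-1/2}$.

*The iteration.* By (5), it is likely that all sample variances in the first batch are within a factor of two of their means. Then
$$S\preceq\Sigma\preceq p\,\mathrm{diag}(\Sigma)\preceq A_0\preceq4p\kappa S.$$
Thus $e(M_0)=0$, and $\Psi_b(M_0)=0$ for $b=2^{\ell+2}$.

The matrix $M_{t+1}$ has the same eigenvalues as the matrix $M'$ that Lemma 4 produces from $M_t$. Induction with Proposition 1 and Lemma 4 shows that $M=M_\ell$ satisfies
$$e(M)\le\Delta,\qquad\Psi_4(M)\le44\ell\Delta^2,$$
and that $(Q_\ell,H_\ell)$ satisfies (11).

*The estimate of $S$.* Let $\overline M$ be $M$ with its eigenvalues clipped to $[1/4,2]$, and put $P=I-Q_\ell$. Clipping is the Frobenius projection onto a convex set. Also $\|PM\|_F\le2\sqrt{\mathrm{rank}(P)}+\Delta\le3\Delta$. Hence
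$$\|\overline H-\overline M\|_F\le\|H_\ell-M\|_F\le\Delta/32+2\|PM\|_F\le7\Delta.$$

Let $f(x)=x-1-\log x$. For $x\le1$, both $f(x)$ and $(1-x)^2$ are at most $\log(1/x)$. For $x\ge1$, $f(x)\le(x-1)^2$. Summing over the eigenvalues gives
$$\max\big\{\mathcal D(M,\overline M),\ \|M-\overline M\|_F^2\big\}\le\Psi_4(M)+\Delta^2.$$
Moreover $\|\overline H^{-1}-\overline M^{-1}\|_F\le16\|\overline H-\overline M\|_F$. By (2), (3) and the Cauchy–Schwarz inequality,
$$\mathcal D(S,\widehat A)=\mathcal D(M,\overline H)\le C\ell\Delta^2.$$
Inequality (4) now gives $d:=\mathcal D(S,\widehat S)\le C\ell\Delta^2\le Cp\rho$. This completes the proof if $r=0$.

*The estimate of $L+S$.* Now write $M=\widehat S^{-1/2}S\widehat S^{-1/2}$ and $\widehat S^{-1/2}L\widehat S^{-1/2}=BB^T$, where $B$ has $r$ columns. The last batch can be represented as $X=BF+U$, where $F$ is an $r\times N$ standard Gaussian matrix and $U$ has independent $N(0,M)$ columns. Put $K=I+X_rX_r^T/N$. Since $K\succeq I$ and $\det(M+BB^T)\ge\det M$,
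$$\mathcal D(L+S,\widehat L+\widehat S)=\mathcal D(M+BB^T,K)\le d+\|K^{-1/2}B\|_F^2+\log\det K.\tag{14}$$

Let $\|U\|_{(r)}^2=\sum_{i\le r}\sigma_i(U)^2$. Because $x\le3f(x)$ for $x\ge4$, the eigenvalues of $M$ above $4$ sum to at most $3d$. Split $U$ along their eigenspace and its complement. Apply the Frobenius bound in (6) to the first part and the spectral bound to the second. It is then likely that
$$\|U\|_{(r)}^2\le C\big(Nd+r(p+N)\big).$$

Among the singular values of $K^{-1/2}X$, there are $r$ that are at most $\sqrt N$. The others are $\sigma_{r+i}(X)\le\sigma_i(U)$, $i\ge1$. Hence $\|K^{-1/2}X\|_{(r)}^2\le rN+\|U\|_{(r)}^2$.

We have $B=(X-U)F^+$, where the pseudo-inverse $F^+$ has rank $r$. By (5), it is likely that $\|F^+\|\le2/\sqrt N$. Therefore
$$\|K^{-1/2}B\|_F^2\le\frac8N\big(rN+2\|U\|_{(r)}^2\big)\le C(r+rp/N+d).$$

Finally, $M+BB^T\preceq p\kappa M$ and $\mathrm{tr}(M)\le4p+3d\le Cp$. By (6), it is likely that $\|X\|_F^2/N\le Cp^2\kappa$, so $\log\det K\le Cr\ell$. Every term on the right of (14) is thus at most $Cp\rho$. The number and size of the programs follow from the descriptions of the two algorithms. $\square$

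**Proof of Theorem 2.** We use a simple consequence of Markov's inequality. If each of $m$ events has probability at least $1/4$, then with probability at least $1/8$, at least $m/8$ of them occur. It is enough to prove each bound under a prior on $S$.

(i) This is a variant of Assouad's argument [20]. Put $u=\lfloor s/2\rfloor$ and $g=\lfloor\sqrt{n/u}\rfloor+1$, so that $g\ge2$ and $gu\le p$. Form $\lfloor p/(gu)\rfloor$ disjoint clusters, each consisting of $g$ groups of $u$ variables.

By the standard norm bound for random sign matrices [15], there is a universal $K\ge1$ such that the set $\mathcal T$ of $u\times u$ sign matrices with norm at most $K\sqrt u$ contains at least $9/10$ of all sign matrices. Let $a=1/(4K\sqrt n)$. Starting from $I$, insert $aT$ and its transpose as the off-diagonal blocks for each pair of groups in a cluster. The matrices $T$ are independent and uniform on $\mathcal T$. Call the result $S$.

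Since $(g-1)aK\sqrt u\le1/4$, the spectrum of $S$ lies in $[3/4,5/4]$. Also, $S$ is a non-negative diagonal matrix plus the positive semi-definite blocks
$$\begin{pmatrix}aK\sqrt u\,I&aT\\aT^T&aK\sqrt u\,I\end{pmatrix},$$
each of size at most $s$. Thus $(0,S)\in\Theta(0,s,2)$. The number of signs is $m\ge p\sqrt{un}/8$.

By (3), flipping one sign changes the law of the data by Kullback–Leibler divergence at most $2/9$, and so by total variation at most $1/3$. For a given sign, the flipped block remains in $\mathcal T$ with prior probability at least $8/9$. Any guess of that sign is therefore wrong with probability at least $(8/9)(1/3)>1/4$.

Let $\Sigma'$ minimize $\mathcal D(\cdot,\widehat\Sigma)$ over the matrices with spectrum in $[3/4,5/4]$, and guess the signs from $\Sigma'$. By (4) and (3), $\mathcal D(S,\widehat\Sigma)$ is at least $ca^2$ times the number of wrong guesses. With probability at least $1/8$, it is therefore at least $ca^2m/8\ge c'p\sqrt{s/n}$.

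(ii) We first record two properties of the loss. If $S$ is block diagonal with blocks $S_j$, and $A_j^{-1}$ are the corresponding diagonal blocks of $A^{-1}$, then Fischer's determinant inequality gives
$$\mathcal D(S,A)\ge\sum_j\mathcal D(S_j,A_j).\tag{15}$$
Next, $|\log x|\le f(x)+1$, so every eigenvalue of $A^{-1}S$ has logarithm at most $\mathcal D(S,A)+1$ in absolute value. For every $y\ne0$, it follows that
$$\mathcal D(S,A)+\mathcal D(S',A)\ge\log\frac{y^TSy}{y^TS'y}-2.\tag{16}$$

For $0<\lambda\le1$, define the $b\times b$ tridiagonal matrix $J_\lambda$ by
$$y^TJ_\lambda y=\lambda y_1^2+\sum_{i<b}(y_i-y_{i+1})^2.$$
It has factor width two, determinant $\lambda$, norm at most $4$ and diagonal entries at most $2$. The Cauchy–Schwarz inequality gives $J_\lambda\succeq\lambda b^{-2}I$. Hence $\mathrm{diag}(J_\lambda)\preceq(2b^2/\lambda)J_\lambda$.

Take $b=32n+1$ and $\lambda=2b^2/\kappa$. For $C$ large, $\lambda\le\min(b^{-24},\kappa^{-1/2})$. Let $w$ range over the vectors with $w_1=1$ whose other coordinates lie in $(1+\lambda^{1/4}\mathbb Z)\cap[1,1+b^{-3}]$. There are at least $\lambda^{-(b-1)/8}=\lambda^{-4n}$ of them. Put $S_w=D_w^{-1}J_\lambda D_w^{-1}$, where $D_w$ is diagonal with entries $w$.

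Since $\|S_w-J_\lambda\|\le8b^{-3}$, $\mathrm{tr}(J_1^{-1})\le b^3$ and $J_\lambda\preceq J_1$,
$$\mathcal D(S_w,J_1)\le\log(1/\lambda)+9\le2\log(1/\lambda).$$
For uniform $w$, the mutual information between $w$ and $n$ observations is thus at most $n\log(1/\lambda)$. By Fano's inequality [20], every guess of $w$ is wrong with probability at least $1/2$.

If $w'\ne w$, then $D_w^{-1}w'$ has first coordinate $1$, and some other coordinate differs from $1$ by at least $\lambda^{1/4}/2$. Hence
$$w'^TS_ww'\ge\lambda^{1/2}/(4b)\ge\lambda^{3/4},\qquad w'^TS_{w'}w'=\lambda.$$
Given $A$, guess the $w$ that minimizes $\mathcal D(S_w,A)$. By (16), a wrong guess forces the true loss to be at least $\frac18\log(1/\lambda)-1\ge c\log\kappa$.

Let $S$ consist of $\lfloor p/b\rfloor$ independent blocks $S_w$, followed by an identity block. The other blocks carry no information about a given block. So, with probability at least $1/8$, at least one eighth of the random blocks contribute $c\log\kappa$ or more to (15). This proves (ii). $\square$

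**Proof of Theorem 3.** Use the matrices $J_\lambda$ with $b=5$, for the two values $\lambda_0=50/\kappa$ and $\lambda_1=c_0/\sqrt n$. Here $c_0$ is a small constant fixed below, and $C$ is then taken large. Write $J_\lambda=\partial\partial^T+\lambda e_1e_1^T$, where $\partial$ is the $5\times4$ incidence matrix of the path.

The data for one block have the form $\partial\Xi+\sqrt\lambda\,e_1h^T$, where $\Xi\in\mathbb R^{4\times n}$ and $h\in\mathbb R^n$ are independent and standard Gaussian. Rotating the columns so that $h$ becomes the first direction gives, in law,
$$n\widetilde\Sigma=\partial W\partial^T+zz^T,\qquad z=\partial\gamma+\sqrt\lambda\,|h|\,e_1.$$
Here $W$ is a $4\times4$ standard Wishart matrix with $n-1$ degrees of freedom, $\gamma\sim N(0,I_4)$, and $W,\gamma,h$ are independent.

Let $\mathcal B(X)$ be the tridiagonal part of $\partial X\partial^T$. This linear map on symmetric $4\times4$ matrices is onto the symmetric tridiagonal matrices. Indeed, $\partial X\partial^T$ ranges over all symmetric matrices with zero row sums. The entries outside the band can produce any prescribed row sums, because the complement of the five-vertex path is connected and contains a triangle.

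Using a fixed linear right inverse of $\mathcal B$, we can therefore write the tridiagonal part of $n\widetilde\Sigma$ as $\mathcal B(W+E)$, where $E$ is independent of $W$ and
$$\mathbb E\|E\|_F\le C\,\mathbb E|z|^2\le C(1+\lambda n).$$

For large $n$, the density $\pi$ of $W$ is continuously differentiable on the symmetric matrices, and $\nabla\log\pi(W)=((n-6)W^{-1}-I)/2$. The second moments of the inverse Wishart law give $\int\|\nabla\pi\|_F\le C/\sqrt n$. Conditioning on $E$ and integrating along the shift, the total variation distance between $W+E$ and $W$ is at most $C(n^{-1/2}+\lambda\sqrt n)$. For $c_0$ small and $n$ large, this is at most $1/8$ for both values of $\lambda$.

The two laws of the tridiagonal part are thus within $1/4$ in total variation. Under the uniform prior, every guess of $\lambda$ is wrong with probability at least $3/8$.

Apply (16) with $y$ the all-ones vector, for which $y^TJ_\lambda y=\lambda$. A wrong minimum-loss guess forces a block loss of at least
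$$\tfrac12\log(\lambda_1/\lambda_0)-1\ge c\log(\kappa^2/n).$$
Choose $\lambda$ independently in the $\lfloor p/5\rfloor$ blocks, and put the identity on the remaining coordinates. The conclusion follows from (15), as in the proof of Theorem 2(ii). $\square$

## References

1. Wang, X.; Kong, L.; Wang, L.; Yang, Z. High-dimensional covariance estimation via constrained $L_q$-type regularization. *Mathematics* **2023**, *11*, 1022.
2. Fan, J.; Liao, Y.; Mincheva, M. Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **2013**, *75*, 603–680.
3. Bickel, P.; Levina, E. Covariance regularization by thresholding. *Ann. Stat.* **2008**, *36*, 2577–2604.
4. Cai, T.; Liu, W. Adaptive thresholding for sparse covariance matrix estimation. *J. Am. Stat. Assoc.* **2011**, *106*, 672–684.
5. Xue, L.; Ma, S.; Zou, H. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Am. Stat. Assoc.* **2012**, *107*, 1480–1491.
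6. Luo, X. Recovering model structures from large low rank and sparse covariance matrix estimation. arXiv:1111.1133.
7. Agarwal, A.; Negahban, S.; Wainwright, M.J. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Stat.* **2012**, *40*, 1171–1197.
8. Farnè, M.; Montanari, A. A large covariance matrix estimator under intermediate spikiness regimes. arXiv:1711.08950.
9. Zwiernik, P.; Uhler, C.; Richards, D. Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. Ser. B* **2017**, *79*, 1269–1292.
10. Soloff, J.A.; Guntuboyina, A.; Jordan, M.I. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
11. Kelner, J.; Koehler, F.; Meka, R.; Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. In *Advances in Neural Information Processing Systems*, 2020.
12. Boman, E.G.; Chen, D.; Parekh, O.; Toledo, S. On factor width and symmetric H-matrices. *Linear Algebra Appl.* **2005**, *405*, 239–248.
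13. Agler, J.; Helton, J.W.; McCullough, S.; Rodman, L. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* **1988**, *107*, 101–149.
14. Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **1975**, *3*, 146–158.
15. Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*; Cambridge University Press: Cambridge, UK, 2012.
16. Halko, N.; Martinsson, P.G.; Tropp, J.A. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **2011**, *53*, 217–288.
17. Vandenberghe, L.; Boyd, S.; Wu, S.P. Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.* **1998**, *19*, 499–533.
18. Kamath, G.; Li, J.; Singhal, V.; Ullman, J. Privately learning high-dimensional distributions. In *Proceedings of the Conference on Learning Theory*, 2019.
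19. Kiefer, J.; Wolfowitz, J. The equivalence of two extremum problems. *Can. J. Math.* **1960**, *12*, 363–366.
20. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, NY, USA, 2009.
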